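# Fast $k$-Median on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the $k$-median problem can be solved exactly on a tree metric with $n$ nodes. Unless $k$ is below about $\log n/\log\log n$, the best bound known to us is Tamir's $O(kn^2)$ from 1996, even when every node has unit mass. We solve the unit-mass problem in $O(k^2 n\log n+n\log^2 n)$ time, and the same bound holds for integer masses of total $O(n)$. Like a dynamic program for unbalanced optimal transport, the algorithm describes a subtree by the mass crossing its root. Then, for arbitrary real masses, we give an $n\cdot k^{O(\sqrt{\log n})}$ time algorithm, which is almost linear for every $k=2^{o(\sqrt{\log n})}$. Both algorithms are deterministic.

## 1 Introduction

The $k$-median problem asks for $k$ centers that minimize the total distance from the data to their nearest centers. On trees, it is a classical model of facility location [1, 2] and is used to select representative taxa from phylogenies [3, 4]. In the language of optimal transport (OT), it asks for the measure with $k$ atoms that is closest to a given measure in the tree Wasserstein distance.

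The standard exact algorithm is quadratic. Kariv and Hakimi [1] gave an $O(k^2n^2)$ time algorithm in 1979, and Tamir [2] obtained $O(kn^2)$. Benkoczi and Bhattacharya [5] obtained $O(n\log^{k+2}n)$ for constant $k$, but this expression exceeds $n^2$ once $k\ge\log n/\log\log n$. To our knowledge, it has remained open whether the problem can be solved in $\mathrm{poly}(k)\cdot n^{2-\varepsilon}$ time, even with unit masses.

Our first algorithm resembles that of Sato, Yamada, and Kashima [6] for unbalanced OT on a tree. They describe a subtree by its optimal cost as a function of extra mass placed at its root. These functions are convex, so convex min-sum convolution and weighted union combine them in quasi-linear total time.

For $k$-median, the corresponding functions are not convex. We recover enough convexity by treating the two directions separately. The mass that *leaves* a subtree all goes to one center. It is therefore priced linearly, and its cost table can be replaced by its convex envelope without loss. The cost of the mass that *enters* a subtree is concave. We order the computation so that this concave table is convolved only with convex tables, and only over a short range.

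We make the following contributions. **Quasi-linear algorithm:** We solve $k$-median on a tree in $O(k^2N\log N+N\log^2N)$ time for integer masses, where $N$ is the number of nodes plus the total mass. This answers the question above for unit masses. **Structural bound:** We prove that for real masses, the cost functions of the dynamic program have $n\cdot k^{O(\sqrt{\log n})}$ segments whenever $k\le2^{\sqrt{\log n}}$. **Real masses:** We solve the general problem in $n\cdot k^{O(\sqrt{\log n})}$ time.

## 2 Related Work

Fast algorithms are known for special cases. One median can be found in linear time [7], and two in $O(n\log n)$ time [8]. On a path, the problem takes $O(kn)$ time [9]. If centers have opening costs but their number is unrestricted, the problem on a tree takes $O(n\log n)$ time [10]. This does not solve $k$-median, because the optimal cost need not be convex in $k$.

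The closest works are those of Benkoczi et al. [11] and Benkoczi and Bhattacharya [5]. Like [10], they represent the cost of a subtree as a piecewise linear function of the distance to an outside center. They also decompose the tree into paths with weight-balanced search trees. We use both devices. Their bounds lose a logarithmic factor for each center, which is the loss we avoid. Matsen et al. [3] distinguish inward and outward mass and prune partial solutions with lower envelopes, without a subquadratic guarantee.

From [6] we take convex convolution, weighted union, and lazy propagation, and our mass-indexed state is analogous to theirs. Our treatment of inward mass is a min-sum analogue of transposed polynomial multiplication [12], implemented with matrix searching [13]. The structural bound combines Gusfield's halving argument for parametric shortest paths [14] with standard tree contraction. Lemma 9 is a variant of the dynamic convex hull of Overmars and van Leeuwen [15].

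**Limitation of our results:** The first algorithm is pseudopolynomial in the total mass. For arbitrary real masses, we obtain $n^{1+\varepsilon}$ time with a quasi-polynomial factor in $k$, and we do not know whether a polynomial factor is possible. For constant $k$ and real masses, the bound of [5] remains better. Our results are theoretical, and we report no experiments.

## 3 Background

**Notations.** We consider a rooted tree with node set $\mathcal X$ and nonnegative edge lengths. Its path metric is $d$, and $\mathcal X_v$ is the node set of the subtree of $v$. An *antichain* is a set of nodes none of which is an ancestor of another. We write $(a,b]=\{a+1,\dots,b\}$. Logarithms have base two. Arithmetic operations and comparisons on reals take unit time.

**Cost vectors.** A *cost vector* is $p=(p[0],\dots,p[k])\in(\mathbb R\cup\{\infty\})^{k+1}$, where the index counts centers. Let
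$$(p\oplus q)[j]=\min(p[j],q[j]),\qquad (p\otimes q)[j]=\min_{j_1+j_2=j}\big(p[j_1]+q[j_2]\big).$$
These operations form a commutative semiring with unit $e=(0,\infty,\dots,\infty)$ and zero $(\infty,\dots,\infty)$. Adding a real number to a cost vector adds it to every entry. We apply all operations pointwise to functions with cost vector values.

**Min-sum convolution.** A real sequence is *convex* if its successive differences are nondecreasing.

**Lemma 1** (convex min-sum convolution [13, 16]). *Let $p$ and $q$ be real sequences on finite integer intervals. If $q$ is convex, then $(p*q)_\sigma=\min_\tau(p_\tau+q_{\sigma-\tau})$ can be computed for all $\sigma$ in time linear in the total length of $p$ and $q$.*

If both sequences are convex, one merges their differences, as in [6, 16]. Otherwise, one extends $q$ convexly with sufficiently steep slopes and finds the row minima of the Monge matrix $(p_\tau+q_{\sigma-\tau})_{\sigma,\tau}$ by [13].

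## 4 The $k$-Median Problem

**Problem 2** ($k$-median on tree metrics). **Input:** A tree with $n$ nodes, masses $w_v\ge0$, opening costs $o_v\in[0,\infty]$ that are not all infinite, and an integer $2\le k\le n$. **Output:** A set $S\subseteq\mathcal X$ with $1\le|S|\le k$ that minimizes
$$\sum_{s\in S}o_s+\sum_{v\in\mathcal X}w_v\,d(v,S).$$

The usual problem has $o_v=0$, and $o_v=\infty$ forbids a center at $v$. We write $w(Y)=\sum_{v\in Y}w_v$.

A *clustering* of a node set is a partition into connected clusters, each with a center that belongs to it. A cluster $Y$ with center $s$ costs $o_s+\sum_{v\in Y}w_vd(v,s)$. Problem 2 is equivalent to finding a cheapest clustering of $\mathcal X$ with at most $k$ clusters, and we may assume that each node has at most two children (Appendix B).

We use three states. An *exported set* of $v$ is a subset of $\mathcal X_v$ that is either empty or connected and contains $v$.

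- $I_v[j]$ is the minimum cost of a clustering of $\mathcal X_v$ with $j$ clusters.
- For $s\in\mathcal X_v$, $C_{v,s}[j]$ is the same minimum when the cluster of $v$ must have center $s$.
- For $x\in\mathbb R$, $F_v(x)[j]$ is the minimum, over exported sets $Y$, of $\sum_{u\in Y}w_u(d(u,v)+x)$ plus the cost of a clustering of $\mathcal X_v\setminus Y$ with $j$ clusters.

Intuitively, $F_v(x)$ may use a free outside center at distance $x$ from $v$. The optimal value of Problem 2 is the smallest entry of $I_v$ at the root.

## 5 Fast Computation of $k$-Median on Tree Metrics

**Summary.** We process heavy paths from the leaves to the root and solve each by divide and conquer. When we work on a stretch of a path, the centers below it matter only through the cost of sending mass down to them. The stretch cannot send more mass than it contains. Hence a table no longer than its own mass replaces all those centers, however many there are. All proofs are in Appendix A.

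**Naive dynamic programming.** For $s\notin\mathcal X_v$, define $C_{v,s}$ like $F_v(d(v,s))$ but with a nonempty exported set. Let $q_{v,v}=(\infty,o_v,\infty,\dots,\infty)$, and let $q_{v,s}=e$ for $s\ne v$. Then
$$C_{v,s}=\big(q_{v,s}+w_vd(v,s)\big)\otimes\bigotimes_{u\text{ child of }v}C'_{u,s},\qquad I_v=\bigoplus_{s\in\mathcal X_v}C_{v,s},\tag{1}$$
where $C'_{u,s}=C_{u,s}$ if $s\in\mathcal X_u$, and $C'_{u,s}=C_{u,s}\oplus I_u$ otherwise. Entries with $j>|\mathcal X_v|$ are infinite, and skipping them gives $O(kn)$ time for each $s$ [2]. The total is $O(kn^2)$.

**Notations for algorithm description.** In this section the masses are integers. The *size* of a node set is $\mu(Y)=|Y|+w(Y)$, and $N=\mu(\mathcal X)$. At each internal node, one child whose subtree has the largest size is *heavy*, and the other child, if any, is *light*. The edges to heavy children partition the nodes into heavy paths.

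Fix a heavy path $v_1,\dots,v_m$, listed from its leaf upward. Let $t_i=d(v_1,v_i)$, $I_i=I_{v_i}$, and $I_0=e$. The *block* $B_i$ consists of $v_i$ and the subtree of its light child. For an interval $J$, let $B_J=\bigcup_{i\in J}B_i$. For $s\in B_i$, set
$$i(s)=i,\qquad\alpha_s=d(s,v_i)-t_i,\qquad\beta_s=d(s,v_i)+t_i.$$
Thus $d(s,v_l)=\alpha_s+t_l$ for $l\ge i(s)$, and $d(s,v_l)=\beta_s-t_l$ for $l\le i(s)$.

Let $u$ be the light child of $v_i$. Its path has already been processed, so $F_u$ and $(C_{u,s})_{s\in\mathcal X_u}$ are known. Define
$$L_i(x)=w_{v_i}x+F_u(x+d(u,v_i)),$$
$$c_{v_i}=q_{v_i,v_i}\otimes L_i(0),\qquad c_s=C_{u,s}+w_{v_i}d(v_i,s)\quad(s\in\mathcal X_u).$$
If there is no light child, replace $F_u$ by $e$. Here $L_i(x)$ is the cost of the block when $v_i$ is served from outside it at distance $x$. The vector $c_s$ is its cost when $v_i$ is served by $s\in B_i$. For $J=(a,b]$, let
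$$U_J(x)=\bigotimes_{i\in J}L_i(x+t_i),\qquad V_J(x)=\bigotimes_{i\in J}L_i(x-t_i),$$
$$H_J=\bigoplus_{c\in J}I_c\otimes V_{(c,b]},\qquad G_b=\bigoplus_{c=0}^{b}I_c\otimes V_{(c,b]}.$$
The functions $U_J$ and $V_J$ describe service from below and from above, respectively.

**Lemma 3.** *For $1\le b\le m$, $0\le a\le b$, and $i(s)\le b$,*
$$F_{v_b}(x)=G_b(x+t_b),\qquad G_b=(G_a\otimes V_{(a,b]})\oplus H_{(a,b]},\tag{2}$$
$$C_{v_b,s}=c_s\otimes G_{i(s)-1}(\beta_s)\otimes U_{(i(s),b]}(\alpha_s).\tag{3}$$

**Divide and conquer.** An *offer* is a pair $(x,D)$ of a real number and a cost vector. The centers available in the subtree of $v_a$ form the family
$$\mathcal A_a=\{(\alpha_s,C_{v_a,s}):i(s)\le a\},\qquad\mathcal A_0=\emptyset.$$
We need two operations on such families. For a function $U$ and a collection $Z=(Z_s)$ of cost vectors, let
$$\mathrm{Extend}(\mathcal A,U,Z)=\{(x,D\otimes U(x)):(x,D)\in\mathcal A\}\cup\{(\alpha_s,Z_s)\}_s,$$
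$$\mathrm{Min}(\mathcal A)=\bigoplus_{(x,D)\in\mathcal A}D.$$
Algorithm 1 accesses offers only through these operations, so the families can be stored implicitly.

```
Algorithm 1: Solve(J = (a,b], A, E)
 1  if b = a+1:
 2      Z_s ← c_s ⊗ E_s for s in B_b
 3      U ← L_b(· + t_b);  V ← L_b(· − t_b)
 4      I_b ← Min(Extend(A, U, Z));  H ← the constant function I_b
 5  else:
 6      split J into consecutive shorter intervals J_1, ..., J_q
 7      U ← e;  V ← e;  H ← (∞,...,∞);  Z ← empty
 8      for r = 1, ..., q:
 9          E'_s ← (E_s ⊗ V(β_s)) ⊕ H(β_s) for s in B_{J_r}
10          (U', V', H', Z') ← Solve(J_r, Extend(A, U, Z), E')
11          Z_s ← Z_s ⊗ U'(α_s) for s already in Z;  append Z' to Z
12          H ← (H ⊗ V') ⊕ H';  U ← U ⊗ U';  V ← V ⊗ V'
13  return (U, V, H, Z)
```

**Lemma 4.** *Suppose that $A=\mathcal A_a$ and $E_s=G_a(\beta_s)$ for $s\in B_J$. Then Algorithm 1 computes $I_c$ for all $c\in J$ and returns $U_J$, $V_J$, $H_J$, and $(C_{v_b,s})_{s\in B_J}$.*

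We start each path with $J=(0,m]$, $A=\emptyset$, and $E_s=e$. The output gives all $C_{v_m,s}$ with $s\in\mathcal X_{v_m}$, and $F_{v_m}(x)=(V_J\oplus H_J)(x+t_m)$ by Eq. (2). These are the data that the parent path needs.

**Speeding up dynamic programming.** Each function $P\in\{U_J,V_J,H_J\}$ is a minimum of lines whose slopes are exported masses. Therefore,
$$P(x)=\bigoplus_{\sigma=0}^{M}(p_\sigma+\sigma x)\quad\text{with }M=w(B_J).$$
We store the cost vectors $p_0,\dots,p_M$ as a *table of width* $M$. Replacing each sequence $\sigma\mapsto p_\sigma[j]$ by its lower convex envelope does not change $P$, so we keep all these sequences convex.

We store a family of offers by its *profile of width* $M$:
$$\Phi_\sigma=\bigoplus_{(x,D)\in\mathcal A}(D+\sigma x),\qquad\sigma=0,\dots,M.$$
In particular, $\mathrm{Min}(\mathcal A)=\Phi_0$. For $\mathcal A=\mathcal A_a$, the vector $\Phi_\sigma+\sigma t_a$ is the optimal cost of $\mathcal X_{v_a}$ with extra mass $\sigma$ on $v_a$. This is the analogue of the state in [6].

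The profile can be updated without looking at the offers. If every offer $(x,D)$ becomes $(x,D\otimes P(x))$, distributivity gives the new profile
$$\Phi'_\sigma=\bigoplus_{(x,D)\in\mathcal A}\ \bigoplus_\tau\big(D\otimes p_\tau+(\sigma+\tau)x\big)=\bigoplus_\tau\Phi_{\sigma+\tau}\otimes p_\tau.\tag{4}$$
The table $p$ is convex, so Lemma 1 applies to Eq. (4).

**Lemma 5.** *Suppose that a call on $J$ receives $A$ as a profile of width $w(B_J)$ and splits $J$ into at most three parts. Then it can supply each recursive call with the corresponding profile. Apart from those calls, it takes $O(\mu(B_J)(k^2+\log N))$ time.*

In Line 6, we choose the smallest $c$ with $\mu(B_{(a,c]})>\mu(B_J)/2$. We split $J$ into $(a,c-1]$, $\{c\}$, and $(c,b]$, omitting empty parts. By the weighted-union argument, each node then takes part in $O(\log N)$ calls over all paths.

**Theorem 6.** *For integer masses, Problem 2 can be solved exactly in $O(k^2N\log N+N\log^2N)$ time, where $N=n+\sum_vw_v$.*

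The cheapest way to transport a measure onto a set $S$ sends each mass to its nearest point of $S$. This gives the following consequence.

**Corollary 7.** *For an empirical measure of $O(n)$ samples on a tree with $n$ nodes, a closest measure supported on at most $k$ nodes, in the 1-Wasserstein distance, can be computed in $O(k^2n\log n+n\log^2n)$ time.*

**Optimal centers.** With each finite $I_v[j]$, we record a node $s$ such that $C_{v,s}[j]=I_v[j]$. Since all vectors $I_u$ are known, we can evaluate Eq. (1) for this single $s$ in $O(kn)$ time. Backtracking gives the cluster of $v$ and the number of clusters in each remaining subtree. Starting at the root and repeating once per cluster recovers an optimal solution in $O(k^2n)$ time.

## 6 Fast Computation with Real Masses

Algorithm 1 and Lemmas 3 and 4 do not depend on integrality or on the choice of heavy children. For real masses, we use the size $\mu(Y)=|Y|$ and change the representations. Let $h=\lceil\sqrt{\log n}\rceil$.

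We store each coordinate of $U_J$, $V_J$, and $H_J$ as a sorted list of its linear segments. The slopes are now arbitrary subset sums, so we need another bound on the number of segments.

**Lemma 8.** *If $\log k\le h$, then each finite coordinate of $U_J$, $V_J$, and $H_J$ has at most $|B_J|\cdot k^{O(h)}$ segments.*

Intuitively, a subproblem can be duplicated many times only when its share of the centers is halved, and this happens at most $\log k$ times. We store offers in balanced binary trees with lazy propagation.

**Lemma 9.** *A set $Q$ of at most $n$ points in the plane can be preprocessed in $O(|Q|\log^2n)$ time to support the following operations.*

1. *Report a lowest point in $O(\log n)$ time.*
2. *Given a continuous piecewise linear function $g$ with $p$ segments, produce the structure for $Q+g=\{(x,y+g(x)):(x,y)\in Q\}$ in $O(p\log^3n)$ time, leaving the old version intact.*

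Each Extend operation multiplies the number of these structures by $O(k)$. We therefore make the recursion shallow by splitting each interval into up to $2^h$ parts.

**Theorem 10.** *For arbitrary nonnegative real masses, Problem 2 can be solved exactly in $n\cdot k^{O(\sqrt{\log n})}$ time. For every $0<\varepsilon\le1$, this is at most $k^{O(\varepsilon^{-1}\log k)}n^{1+\varepsilon}$.*

## 7 Conclusion

We showed that $k$-median on a tree with unit masses can be solved exactly in time quasi-linear in $n$ and quadratic in $k$. This improves the $O(kn^2)$ bound for all $k=o(n/\log n)$. For real masses, we obtained almost linear time for all $k=2^{o(\sqrt{\log n})}$, which includes every polylogarithmic $k$.

## A Proofs

**Proof of Lemma 3.** An exported set $Y$ of $v_b$ meets the path in $v_{c+1},\dots,v_b$ for some $0\le c\le b$. The subtree of $v_c$, which is empty if $c=0$, is then clustered on its own, with optimal cost $I_c$. For $i\in(c,b]$, the set $Y\cap B_i$ consists of $v_i$ and an exported set of its light child, and no cluster leaves the light subtree. The outside center is at distance $x+t_b-t_i$ from $v_i$, so the block has optimal cost $L_i(x+t_b-t_i)$. These choices are independent, and their numbers of clusters add. Minimizing over $c$ gives $F_{v_b}(x)=G_b(x+t_b)$.

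The second identity in Eq. (2) follows by separating the terms with $c\le a$ and using $V_{(c,b]}=V_{(c,a]}\otimes V_{(a,b]}$.

For Eq. (3), the cluster containing $v_b$ and $s$ meets the path in $v_{c+1},\dots,v_b$ for some $c<i(s)$. The same decomposition gives $I_c$ below the cluster. It gives $L_i(\beta_s-t_i)$ for $c<i<i(s)$, $c_s$ for $i=i(s)$, and $L_i(\alpha_s+t_i)$ for $i(s)<i\le b$. Minimizing over $c$ proves the claim. ∎

**Proof of Lemma 4.** By Eq. (3),
$$C_{v_b,s}=C_{v_a,s}\otimes U_{(a,b]}(\alpha_s)\qquad(i(s)\le a\le b).\tag{5}$$
Consequently, for all $a\le b$,
$$\mathcal A_b=\mathrm{Extend}\big(\mathcal A_a,U_{(a,b]},(C_{v_b,s})_{s\in B_{(a,b]}}\big).\tag{6}$$
We use induction on $|J|$. If $b=a+1$, Line 2 computes $C_{v_b,s}$ by Eq. (3). Line 4 then computes $\mathrm{Min}(\mathcal A_b)=I_b$ by Eq. (6).

Otherwise, write $J_r=(a_{r-1},a_r]$. We claim that before iteration $r$, the variables $U,V,H,Z$ are the required outputs for $(a,a_{r-1}]$. Line 7 establishes this for $r=1$.

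By Eq. (2), Line 9 gives $E'_s=G_{a_{r-1}}(\beta_s)$. By Eq. (6), Line 10 passes $\mathcal A_{a_{r-1}}$. The recursive call is therefore correct by induction. Line 11 restores the claim for $Z$ by Eq. (5), and Line 12 restores it for $U,V,H$ by their definitions. ∎

**Proof of Lemma 5.** Let $\mu=\mu(B_J)$. Every table and profile in the call has width at most $w(B_J)\le\mu$, because widths add under $\otimes$ and the factors come from disjoint sets of blocks. We first sort the numbers $\alpha_s$ and $\beta_s$, $s\in B_J$, in $O(\mu\log N)$ time. The call then performs a constant number of the following operations.

*Convexification.* For each $j$, compute the lower hull of the finite points $(\sigma,p_\sigma[j])$ and interpolate it at the integers. The points are sorted, so this takes $O(k\mu)$ time in total. For every $x$, the minimum of $p_\sigma[j]+\sigma x$ is attained at a hull vertex. Hence the represented function is unchanged.

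*Operations on tables.* Shifting the argument by $\delta$ adds $\sigma\delta$ to $p_\sigma$. Adding $w_vx$ shifts the index by $w_v$. The operation $\oplus$ is an entrywise minimum followed by convexification. The product of tables $p$ and $p'$ has entries
$$\min_{j_1+j_2=j}\big(p[j_1]*p'[j_2]\big)_\sigma.$$
We compute them with $O(k^2)$ applications of Lemma 1 and convexify. Each of these operations takes $O(k^2\mu)$ time.

*Evaluation.* For a convex sequence, the smallest minimizer of $p_\sigma[j]+\sigma x$ is monotone in $x$. One scan per $j$ thus evaluates a table at all sorted arguments. The subsequent products of cost vectors take $O(k^2)$ time per node.

*Extend.* Suppose that $U$ has width $M$ and that the result is needed with width $M'$. In Line 10 we take $M'=w(B_{J_r})$, and in Line 4 we take $M'=0$. In both cases $M+M'\le w(B_J)$, so every entry $\Phi_{\sigma+\tau}$ in Eq. (4) is available.

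For fixed $j_1$, the sequence $\Phi[j_1]$ is finite everywhere or infinite everywhere. For each pair $(j_1,j_2)$, Eq. (4) convolves it with the reversal of the convex sequence $p[j_2]$. By Lemma 1, all pairs take $O(k^2\mu)$ time. To obtain the profile of the new offers, compute the lower hull of the finite points $(\alpha_s,Z_s[j])$ for each $j$ and scan it for $\sigma=0,\dots,M'$. This takes $O(k\mu)$ time. The result is the entrywise minimum of the two profiles.

In a base case, constructing $L_b$ and the vectors $c_s$ also takes $O(k^2\mu)$ time. ∎

**Proof of Theorem 6.** We process each heavy path after the paths below it. By Lemma 4, this computes every $I_v$. By Lemma 5, it suffices to show that each node $u$ belongs to $B_J$ in $O(\log N)$ calls, because then $\sum_J\mu(B_J)=O(N\log N)$.

Let $r_1,\dots,r_p$ be the tops of the heavy paths on the way from the root to $u$. Put $N_l=\mu(\mathcal X_{r_l})$ and $N_{p+1}=1$. For $l<p$, the node $r_{l+1}$ is light, so $N_{l+1}\le N_l/2$. Hence $p\le1+\log N$.

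On the $l$-th path, the block containing $u$ has size at least $N_{l+1}$. By the splitting rule, every recursive call with more than one index has at most half the size of its parent. Thus at most $2+\log(N_l/N_{l+1})$ calls on this path contain $u$. The sum over $l$ is at most $2p+\log N=O(\log N)$.

It remains to record the centers used for reconstruction. We label each finite profile entry with a node whose offer attains it. For new offers, the hull scan gives the label. In Eq. (4), we copy the label from the minimizing entry $\Phi_{\sigma+\tau}[j_1]$. The updated offer of that node attains the new entry, because $P(x)[j_2]\le p_\tau[j_2]+\tau x$ for all $x$. Line 4 therefore gives a node $s$ with $C_{v_b,s}[j]=I_b[j]$, and reconstruction takes $O(k^2n)$ further time. ∎

**Proof of Lemma 8.** We first prove a statement about antichains. Let $R$ be a rooted tree with at most $n$ nodes and at most two children per node. Suppose that each node $y$ carries functions $g_{y,1},\dots,g_{y,k}$ on $\mathbb R$, each concave and piecewise linear or identically $\infty$. For $Y\subseteq R$ and $1\le j\le k$, let
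$$g_{Y,j}=\min\sum_l g_{y_l,j_l},$$
where the minimum ranges over antichains $\{y_l\}\subseteq Y$ and positive integers $j_l$ with sum $j$. We call $j$ the *budget*. We show that if all finite $g_{y,j}$ are linear, then $g_{R,j}$ has at most $|R|\cdot k^{O(h)}$ segments.

Let $|g|$ be the number of segments of $g$, with $|\infty|=0$. For concave functions, both $|g+g'|$ and $|\min(g,g')|$ are at most $|g|+|g'|$. The latter holds because each function is the minimum of its lines, and a line contributes at most one segment to a lower envelope. Set
$$f=12\cdot2^h,\qquad\gamma=\log(2fk^2)=O(h),\qquad\|g_Y\|=\sum_{j=1}^k\frac{|g_{Y,j}|}{j^\gamma},$$
and define $\|g_y\|$ in the same way.

*Step 1: Small sets.* We claim that if $|Y|\le f$, then
$$\|g_Y\|\le2k^2\sum_{y\in Y}\|g_y\|.\tag{7}$$
Fix a left-to-right order of the children at each node. Let $Y^{<y}$ and $Y^{>y}$ be the nodes of $Y$ whose subtrees lie entirely to the left and entirely to the right of the subtree of $y$. Antichains in these two sets, together with $y$, always form an antichain. Conversely, scan an antichain from the left, and let $y$ be the first node at which the accumulated budget exceeds $j/2$. The nodes on either side of $y$ have total budget at most $j/2$. Hence
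$$g_{Y,j}=\min\big(g_{Y^{<y},j_1}+g_{y,i}+g_{Y^{>y},j_2}\big),$$
where $y\in Y$, $i\ge1$, $0\le j_1,j_2\le j/2$, and $j_1+i+j_2=j$. Summands with budget zero are omitted.

Expand this identity recursively into a formula in the functions $g_{y,i}$. One expansion creates at most $2fk^2=2^\gamma$ subproblems, each with at most half the budget. It contains a given $g_{y,i}$ directly at most $k$ times, and only if its budget is at least $i$. Such expansions have depth at most $\log(j/i)$. Therefore, for $i\le j$, the function $g_{y,i}$ occurs at most
$$k\sum_{t=0}^{\lfloor\log(j/i)\rfloor}2^{\gamma t}\le2k(j/i)^\gamma$$
times in the formula. Subadditivity gives $|g_{Y,j}|\le2kj^\gamma\sum_y\|g_y\|$. Dividing by $j^\gamma$ and summing over $j$ proves Eq. (7).

*Step 2: Contraction.* Suppose that $R$ has $r>f$ nodes. Proceed from the leaves upward, and mark a node when it and the descendants it reaches through unmarked nodes number at least $f$. This marks at most $r/f$ nodes. Also mark all their pairwise lowest common ancestors. The resulting set has at most $2r/f$ nodes and is closed under taking lowest common ancestors.

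The unmarked nodes form at most $4r/f+1$ connected components, each with fewer than $f$ nodes. For a component $Y$, at most one marked node has its parent in $Y$. Indeed, the lowest common ancestor of two such nodes would lie in $Y$ and be marked.

Contract each component $Y$ to a node $y'$ carrying the functions $g_{Y,j}$. If $Y$ has a marked child $z$, give $y'$ a second child $y''$. This child is a leaf carrying $g_{Y^\circ,j}$, where $Y^\circ$ consists of the nodes of $Y$ that are not ancestors of $z$. Marked nodes keep their functions. Each node of the new tree has at most two children.

This operation preserves every $g_{R,j}$. Given an old antichain, replace its part in $Y$, if nonempty, by $y''$ when the antichain meets the subtree of $z$, and by $y'$ otherwise. In the first case that part lies in $Y^\circ$. We obtain a new antichain with the same budget and no larger value.

Conversely, at a fixed argument, expand each node of a new antichain into an old antichain attaining its value. The nodes $y'$ and $y''$ are never both chosen. Moreover, a node of $Y$ can be an ancestor of a node outside $Y$ only if it is an ancestor of $z$. Such a node arises only from $y'$, whose choice excludes the whole subtree of $z$. Likewise, a chosen marked node excludes its whole subtree. Thus the expansion is an old antichain with the same value.

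The new tree has at most
$$2r/f+2(4r/f+1)\le12r/f=r/2^h$$
nodes. By Eq. (7), the sum of the norms of the nodes grows by a factor of at most $4k^2$.

*Step 3: Iteration.* Initially, the sum of the norms is at most $k|R|$. Since $2^{h^2}\ge n$, at most $h$ contractions leave at most $f$ nodes. One more application of Eq. (7) gives
$$|g_{R,j}|\le k^\gamma\cdot2k^2\cdot(4k^2)^h\cdot k|R|=|R|\cdot k^{O(h)}.$$

*Step 4: Application.* Let $J=(a,b]$, and let $R$ be the tree induced by $B_J$, rooted at $v_b$. For $u\in B_i$, put
$$\ell_u(x)=w_u\big(d(u,v_i)+x\pm t_i\big),$$
with the plus sign for $U_J$ and the minus sign for $V_J$ and $H_J$. For a node $y$ off the heavy path, let
$$g_{y,j}=I_y[j]-\sum_{u\in\mathcal X_y}\ell_u.$$
The complements of exported sets are exactly the unions of the subtrees of antichains. Thus, if the path nodes carry $\infty$, coordinate $j\ge1$ of $U_J$ or $V_J$ equals $\sum_{u\in B_J}\ell_u+g_{R,j}$. Coordinate zero is linear. This proves the bound for $U_J$ and $V_J$.

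For $H_J$, let the path nodes instead carry
$$g_{v_c,j}=I_c[j]-\sum_{u\in B_{(a,c]}}\ell_u-\Lambda$$
for a constant $\Lambda$. An antichain contains at most one path node. If it contains $v_c$, its other nodes lie off the path in $B_{(c,b]}$. Hence the minimum over antichains that contain a path node equals $H_J[j]-\sum_{u\in B_J}\ell_u-\Lambda$.

Suppose that $H_J[j]$ is finite, which implies $j\ge1$. Take a bounded interval containing all its breakpoints in the interior. For sufficiently large $\Lambda$, antichains with a path node attain $g_{R,j}$ throughout this interval. Thus $|H_J[j]|\le|g_{R,j}|$, and the bound of Step 3 does not depend on $\Lambda$. ∎

**Proof of Lemma 9.** Points with equal abscissa always receive equal additions, so we keep only the lowest of them. Store the points in the leaves of a balanced binary tree, ordered by abscissa. For a node $\nu$, let $m_\nu(\lambda)$ be the minimum of $y-\lambda x$ over its points.

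If $\nu$ has left child $l$ and right child $r$, then $m_l-m_r$ is continuous and piecewise linear with positive slopes. It has a unique zero $\lambda_\nu$, which we store. To find a point attaining $m_\nu(\lambda)$, descend to the left if $\lambda\le\lambda_\nu$ and to the right otherwise. This takes $O(\log n)$ time. A descent from the root with $\lambda=0$ gives a lowest point.

We can compute $\lambda_\nu$ from the structures of the children. Any given $\lambda$ can be compared with the unknown $\lambda_\nu$ in $O(\log n)$ time, by finding the sign of $m_l(\lambda)-m_r(\lambda)$. With these comparisons, we simulate the descents for $\lambda_\nu$ in both children in $O(\log^2n)$ time. Then $\lambda_\nu$ is the slope of the line through the two points found. Applying this from the leaves upward gives the preprocessing bound.

Adding a line $\rho x+\eta$ to all points below a node increases every stored slope there by $\rho$. We can thus record the line as a lazy tag and accumulate tags during descents. Adding a line on a range of abscissas creates $O(\log n)$ tags and requires recomputing $\lambda_\nu$ at $O(\log n)$ ancestors, in $O(\log^3n)$ time. We do this once per segment of $g$, using half-open ranges. Copying each modified node preserves the old version. ∎

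**Proof of Theorem 10.** If $\log k>h$, then $k^h>2^{h^2}\ge n$, so the naive algorithm takes $O(kn^2)=O(nk^{h+1})$ time. Assume now that $\log k\le h$. Since $k\ge2$, the factor $k^{O(h)}$ absorbs $2^h$ and all fixed powers of $k$ and $\log n$.

In Line 6, split $J$ into at most $2^h$ intervals, each with at most $\lceil|J|/2^h\rceil$ indices. The recursion depth is then at most $h$.

Represent a family $\mathcal A$ by a list of pairs $(j,Q)$, where each $Q$ is stored as in Lemma 9. We maintain the following invariant for every $j$ and $x$: the lowest ordinate at abscissa $x$ among the sets with index $j$ equals the minimum of $D[j]$ over $(x,D)\in\mathcal A$. An empty minimum is $\infty$.

To compute Min, query every set. To compute $\mathrm{Extend}(\mathcal A,U,Z)$, form $(j+j',Q+U[j'])$ for every pair $(j,Q)$ and every $j'\le k-j$ for which $U[j']$ is finite. Then add, for each $j$, the set of finite points $(\alpha_s,Z_s[j])$ if it is nonempty. This preserves the invariant by the definition of $\otimes$, and the old list remains available. A list of length $p$ becomes a list of length at most $(k+1)(p+1)$. Every list arises from the empty list by at most $h+1$ such operations, so its length is at most $(k+2)^{h+1}$.

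Consider one iteration, or a base case, of a call on $J$. By the invariant in the proof of Lemma 4, its input functions are the functions $U$, $V$, and $H$ of subintervals of $J$. They have $|B_J|k^{O(h)}$ segments by Lemma 8. Sums and minima of concave piecewise linear functions are computed by merging their segment lists, and evaluations use binary search. Together with Lemma 9, this shows that the iteration takes $|B_J|k^{O(h)}$ time, excluding recursion.

A call has at most $2^h$ iterations. Each node lies below the tops of at most $1+\log n$ heavy paths and belongs to at most $h+1$ calls on each. The total time is therefore $n\cdot k^{O(h)}$. Every stored point keeps the label $s$ of its offer, so Min also supplies the centers needed for reconstruction.

Finally, for any constant $c$,
$$c\log k\sqrt{\log n}\le\varepsilon\log n+\frac{c^2\log^2k}{4\varepsilon},$$
which gives the second form of the bound. ∎

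## B Preprocessing for Analysis

If a node has more than two children, we attach them through a binary tree of dummy nodes. Edges into dummy nodes have length zero, and each original child keeps the length of its parent edge. Dummy nodes have mass zero and opening cost $\infty$. This at most doubles the number of nodes and preserves all distances between original nodes. Hence it preserves the optimal solutions of Problem 2.

The centers of any clustering of $\mathcal X$ form a solution of no greater cost, because each node may switch to its nearest center. Conversely, given a set $S$, take a shortest path forest whose roots are the nodes of $S$. Its trees form a clustering with $|S|$ clusters and the same cost as $S$. Thus the two formulations have the same optimal value, and an optimal clustering gives an optimal set of centers.
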